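# Piecemeal Underdetermination, Whatever the Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Mayo-Wilson showed that distinct causal theories can entail the same independencies on every proper subset of their variables. But studies reveal entire distributions, and these can separate his theories. In this paper, I show that for continuous variables underdetermination survives exact knowledge of the measured distributions, *whatever they are*. For any series of studies that covers all pairs of variables, I characterize the theories that reproduce the measured marginals of every joint density. If all sets of $k$ variables are measured, they are the theories whose $i$th variable has at least $\min(i-1,k)$ direct causes. The reproducing distribution can be taken faithful unless the data display an independence. Consequently, two sparse theories with no causal link in common can explain exactly the same possible data. I also determine precisely which series of studies admit distinct theories that are equivalent in this sense, and I show that almost every dense theory has a sparse rival that explains all its data.

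## 1 Introduction

A study of blood pressure and exercise reports much more than whether the two are independent. With enough subjects, it reveals their whole joint distribution. A scientist who combines many such studies might therefore hope that the strengths and shapes of the measured associations will settle causal questions that independence tests leave open.

Danks (2005) and Tillman, Danks, and Glymour (2008) showed how to combine the independencies found in overlapping studies. Mayo-Wilson (2011) proved that some causal theories cannot be separated in this way unless one study measures everything. He later examined the extent and frequency of the loss (2014), and the help offered by experiments and by parametric assumptions such as Gaussianity (2019). Wienöbst and Liśkiewicz (2020) and Kocaoglu (2023) characterized the graphs that agree on all independencies of bounded order. Agreement of that kind does not imply that one theory can reproduce the other's data.

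The closest work on reproducing data is by Budroni, Miklin, and Chaves (2016), who treat discrete variables. Join two variables when some study measures both, and triangulate the resulting graph. They show that the independencies of the triangulated graph are always compatible with the measured marginals. Once every pair has been measured, however, that graph is complete and has no independencies.

I argue here that, for continuous variables, a severe problem remains long after every pair has been measured. My results strengthen Mayo-Wilson's theorem in three ways. Rival theories agree on the *entire distribution* in each study. They can be made to do so for *every* data-generating density with the appropriate independencies, and not only for specially chosen ones. And they can disagree about *all* their causal links while having bounded degree.

The proof borrows two ideas. Shah and Peters (2020) hide one variable in the late digits of another, to show that conditional independence cannot be tested from finite samples. Their construction does not preserve marginals. To preserve them, I divide the hidden information among several variables, as in secret sharing (cf. Shamir 1979). Related precedents are the classical denseness of deterministic couplings (see Beiglböck, Pammer, and Schrott 2022) and the replacement of a density by a two-valued one with the same marginals (Gutmann et al. 1991). The task here is to preserve arbitrary overlapping marginals exactly, while making the result Markov and faithful to a prescribed graph.

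Section 2 explains what it is for a theory to account for piecemeal data. Section 3 gives an example and states the results. All proofs are in the Appendix.

## 2 Causal Inference From Measured Distributions

Let $V$ be a set of $n$ real-valued variables. A *causal theory* is a directed acyclic graph over $V$, and a *causal order* lists the variables so that parents precede their children. A theory *entails* the statement $x\perp y\mid Z$ if $Z$ d-separates $x$ from $y$. Two conditions connect theories with distributions:

- **Markov:** The distribution satisfies every statement that the theory entails.
- **Faithfulness:** The distribution satisfies no other such statement.

A *design* $\mathcal U$ is a nonempty collection of nonempty subsets of $V$, called *studies*. The design $\mathcal U_k$ consists of all sets of $k$ variables. A set is *measured* if some study contains it, and $x\perp y\mid Z$ is *visible* if $Z\cup\{x,y\}$ is measured. Theories are *Markov equivalent* if they entail the same statements, visible or not.

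**Theorem 1 (Mayo-Wilson 2011)** *If $n\ge2$ and $V$ is unmeasured, there are theories with different adjacencies that entail the same visible statements.*

Now let the data come from a distribution $P$ with a Lebesgue density on $\mathbb R^V$. For brevity, I call $P$ itself a *density*. A distribution $Q$ *matches* $P$ if the two have the same marginal on every study. Samples from the studies, however large, then have the same law under both.

Say that a theory $H$ *fits* $P$ if some distribution Markov to $H$ matches $P$. Say that $H$ *explains* $P$ if some distribution Markov and faithful to $H$ matches $P$. The matching distribution is not required to have a density; I return to this point in Theorem 6. A theory is *irrefutable* if it fits every density. Two theories are *empirically equivalent* if they explain the same densities.

## 3 Piecemeal Causal Inference With Continuous Variables

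Suppose that exercise $X$, blood pressure $Y$, and two hormone levels $Z_1,Z_2$ are measured in pairs. The studies find $X$ and $Y$ strongly associated, and all other pairs independent. Consider a theory on which $X$ and $Y$ are both effects of the hormones, and neither affects the other. It appears to be refuted, since neither hormone predicts anything.

Yet it fits the data. Rescale the hormones to be uniform on $[0,1)$. Their sum modulo 1 is uniform and independent of each hormone separately. Some function of that sum has exactly the observed distribution of $(X,Y)$, and so all six pairwise distributions are reproduced.

This example relies on exact independence, and its distribution need not be faithful. The main theorem removes both limitations. What matters is only that no study measures both hormones together with a further variable.

Call a set *opaque* if it is not a proper subset of any study. Under $\mathcal U_k$, the opaque sets are those with at least $k$ members. Call a theory *veiled* if it has a causal order in which each variable meets at least one of these conditions:

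- (i) its parents form an opaque set;
- (ii) all its predecessors are its parents;
- (iii) it and its predecessors form a measured set.

**Theorem 2** *Fix any design, any veiled theory $H$, and any density $P$. Then $H$ fits $P$ if and only if $P$ satisfies the visible statements that $H$ entails. And $H$ explains $P$ if and only if $P$ satisfies exactly those visible statements.*

Thus a veiled theory places no constraint on the data beyond its visible independencies. In particular, suppose $V$ is unmeasured and $G$ is a complete graph with the edge between its last two variables removed. The complete graph then explains every density Markov and faithful to $G$, which already strengthens Theorem 1. The more surprising consequences run in the other direction, from dense truths to sparse rivals.

**Theorem 3** *Suppose every pair of variables is measured. The following are equivalent:*

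- *(a) $H$ is irrefutable;*
- *(b) every set that d-separates two variables in $H$ is opaque;*
- *(c) $H$ has a causal order in which every variable meets (i) or (ii).*

*Each such theory explains precisely the densities that satisfy no visible statement. Under $\mathcal U_k$, with $2\le k\le n$, condition (c) says that the $i$th variable has at least $\min(i-1,k)$ parents.*

For instance, list the variables in any order, and let each be caused by the $k$ before it (or by all its predecessors, if there are fewer). This *band theory* has degree at most $2k$. No results from studies of $k$ variables can refute it.

**Corollary 1** *Let $k\ge2$ and $n\ge(k+1)(k+2)$. Under $\mathcal U_k$, there are two theories of degree at most $2k$, with no adjacency in common, that are empirically equivalent to each other and to a complete graph.*

How much must be measured before empirical equivalence reduces to Markov equivalence? The next theorem gives the exact answer.

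**Theorem 4** *Let $n\ge4$. A design admits empirically equivalent theories that are not Markov equivalent if and only if at least two of the sets $V\setminus\{v\}$ are unmeasured. In that case, the theories can be chosen to have different adjacencies.*

So studies of $n-2$ variables never suffice. Under $\mathcal U_{n-1}$, by contrast, each pair of theories in Theorem 1 is separated by some possible data.

Theorem 2 also applies when the data do display independencies. This yields a result about typical theories.

**Theorem 5** *Let $k\ge2$ and $m=4k+\lceil40\ln n\rceil$, and suppose $2m<n$. Draw $G$ by including each edge $i\to j$, for $i<j$, independently with probability $1/2$. With probability at least $1-2/n^2$, there is a theory $H$ with at most $kn+m(2m+1)=O(kn)$ edges that, under $\mathcal U_k$, explains every density Markov and faithful to $G$. The last $n-2m$ variables can be placed along a directed path of $H$ in any prescribed order.*

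The true theory here has about $n^2/4$ edges. When $k=o(n)$, its rival denies almost all of them and may reverse the causal order of almost all the variables.

The matching distributions in these theorems may be singular, and in general they must be (see the remark at the end of the Appendix). One might hope to escape by requiring smoothness and excluding deterministic relations. But those requirements leave no positive margin between the theory and the data.

**Theorem 6** *Suppose a veiled theory $H$ fits a density $P$, and let $\eta>0$. Some smooth, strictly positive density is Markov and faithful to $H$ and lies within $\eta$ of $P$, in total variation, on every study.*

## 4 Conclusion

The problem of piecemeal induction does not arise merely because independence tests discard information. For continuous variables, some very sparse theories accommodate all the information that small studies could supply, whatever it turns out to be. To refute them, one needs larger studies, evidence of another kind, or substantive restrictions on causal mechanisms.

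Two questions remain. First, which theories are empirically equivalent when they are not both veiled? Theorem 2 settles the veiled case only. Second, how closely can a veiled theory approach the data if the derivatives of its mechanisms obey a fixed bound? The constructions below use ever finer digits, and such a bound would limit them.

## References

Beiglböck, M., G. Pammer, and S. Schrott (2022). "Denseness of Biadapted Monge Mappings." arXiv:2210.15554.

Boeken, P., P. Forré, and J. Mooij (2024). "Are Bayesian Networks Typically Faithful?" arXiv:2410.16004.

Budroni, C., N. Miklin, and R. Chaves (2016). "Indistinguishability of Causal Relations from Limited Marginals." arXiv:1607.08540.

Danks, D. (2005). "Scientific Coherence and the Fusion of Experimental Results." *British Journal for the Philosophy of Science* 56: 791–807.

Gutmann, S., J. Kemperman, J. Reeds, and L. Shepp (1991). "Existence of Probability Measures with Given Marginals." *Annals of Probability* 19: 1781–1797.

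Kocaoglu, M. (2023). "Characterization and Learning of Causal Graphs with Small Conditioning Sets." *Advances in Neural Information Processing Systems* 36.

Lauritzen, S., A. P. Dawid, B. Larsen, and H.-G. Leimer (1990). "Independence Properties of Directed Markov Fields." *Networks* 20: 491–505.

Mayo-Wilson, C. (2011). "The Problem of Piecemeal Induction." *Philosophy of Science* 78: 864–874.

Mayo-Wilson, C. (2014). "The Limits of Piecemeal Causal Inference." *British Journal for the Philosophy of Science* 65: 213–249.

Mayo-Wilson, C. (2019). "Causal Identifiability and Piecemeal Experimentation." *Synthese* 196: 3029–3065.

Meek, C. (1995). "Strong Completeness and Faithfulness in Bayesian Networks." *Uncertainty in Artificial Intelligence* 11: 411–418.

Shah, R. and J. Peters (2020). "The Hardness of Conditional Independence Testing and the Generalised Covariance Measure." *Annals of Statistics* 48: 1514–1538.

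Shamir, A. (1979). "How to Share a Secret." *Communications of the ACM* 22: 612–613.

Spirtes, P., C. Glymour, and R. Scheines (2000). *Causation, Prediction, and Search.* Second Edition. MIT Press.

Tillman, R., D. Danks, and C. Glymour (2008). "Integrating Locally Learned Causal Structures with Overlapping Variables." *Advances in Neural Information Processing Systems* 21: 1665–1672.

Wienöbst, M. and M. Liśkiewicz (2020). "Recovering Causal Structures from Low-Order Conditional Independencies." arXiv:2010.02675.

## 5 Appendix

Write $X_S$ for the variables in $S$, $Q_S$ for their law under $Q$, and $Z+x$ for $Z\cup\{x\}$. Unmeasured sets are opaque, and opaque sets are nonempty. If $S$ is opaque, every study either equals $S$ or omits a member of $S$.

I use three standard facts.

1. Fix a causal order of $H$. A distribution is Markov to $H$ if and only if each variable is independent of its predecessors given its parents. No density is required (Lauritzen et al. 1990).
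2. $Z$ d-separates $x$ from $y$ if and only if it separates them in the moral graph on $Z\cup\{x,y\}$ and its ancestors (Lauritzen et al. 1990).
3. Every theory has a strictly positive binary distribution (Meek 1995) and a nondegenerate Gaussian distribution (Spirtes et al. 2000) that are Markov and faithful to it.

The first lemma hides a label in a set of coordinates.

**Lemma 1** *Let $L$ be a finite-valued random variable and $\xi\in\mathbb R^J$ a random vector with a density. Let $\emptyset\ne S\subseteq J$ and $\eta>0$. For all sufficiently small $h>0$, there is a vector $\xi'$ with a density, jointly distributed with $(L,\xi)$, such that:*

- *(a) $\xi'$ and $\xi$ lie in the same cell of the grid $h\mathbb Z^J$;*
- *(b) $(L,\xi'_{J\setminus\{s\}})$ has the law of $(L,\xi_{J\setminus\{s\}})$ for every $s\in S$;*
- *(c) $\xi'_S$ has the law of $\xi_S$;*
- *(d) $\Pr(g(\xi'_S)\ne L)<\eta$ for some Borel function $g$.*

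**Proof:** Suppose $L$ has $M$ values, and fix an integer $N>2M/\eta$. Divide each interval $[jh,(j+1)h)$ into $N$ equal parts. The *digit* of a real number is the index, in $\mathbb Z_N$, of the part containing it. The group $\mathbb Z_N^S$ acts on $\mathbb R^J$ by cyclically shifting the digits of the coordinates in $S$. This action preserves Lebesgue measure and grid cells.

Let $q(l,x)$ be the joint density of $(L,\xi)$, and put $q_h(l,x)=\min_\gamma q(l,\gamma x)$, where $\gamma$ ranges over the group. For each $\gamma$, we have $\|q\circ\gamma-q\|_1\to0$ as $h\to0$. This is clear for continuous functions of compact support, and it extends to $L^1$ because $\gamma$ acts isometrically. Hence, for small $h$,
$$\|q-q_h\|_1\le\sum_\gamma\|q\circ\gamma-q\|_1<\eta/2.$$

Regard $q$ as a mixture of the components $q-q_h$ and $q_h$. On the first, let $\xi'=\xi$. In the rest of the construction, condition on the second.

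Write $\xi=(Y,D)$, where $D\in\mathbb Z_N^S$ lists the digits in $S$, and $Y$ is $\xi$ with those digits reset to zero. Since $q_h$ is invariant, $D$ is uniform and independent of $(L,Y)$. Partition $[0,1)$ into consecutive half-open intervals $I_l(Y_S)$ of lengths $\Pr(L=l\mid Y_S)$. Given $(L,Y)$, draw $\Theta$ uniformly from $I_L(Y_S)$. Then $\Theta$ is uniform on $[0,1)$ and independent of $Y_S$. Next draw $D'$ uniformly subject to
$$\sum_{s\in S}D'_s\equiv\lfloor N\Theta\rfloor\pmod N,$$
and set $\xi'=(Y,D')$. This vector has a density and satisfies (a).

Any $|S|-1$ coordinates of $D'$ are uniform and independent of $(L,Y)$, which gives (b). The whole of $D'$ is uniform and independent of $Y_S$, which gives (c).

Finally, $\xi'_S$ determines $Y_S$ and $j=\lfloor N\Theta\rfloor$. Let $g$ return the $l$ for which $j/N\in I_l(Y_S)$. It errs only if $(j/N,(j+1)/N)$ contains an endpoint of the partition, and this has probability at most $M/N$. Including the first component, the total error is below $\eta$. □

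The second lemma is the heart of the argument. It assumes nothing about $H$.

**Lemma 2** *Fix a design, a theory $H$ with a causal order, and a density $P$. There is a distribution $Q$ matching $P$ such that:*

1. *each variable whose parent set is opaque is independent of its predecessors given its parents;*
2. *every invisible statement satisfied by $Q$ is entailed by $H$.*

**Proof:** The plan is to generate $X$ from a hidden state $\Lambda$, given which $X$ is Markov to $H$, and to arrange that every opaque set determines $\Lambda$.

*Step 1: The hidden state.* Let $R$ be a strictly positive law on $\{0,1\}^V$ that is Markov and faithful to $H$. Put
$$T=\{0,1\}^V\cup\{*\},\qquad \Omega=\prod_{v\in V}\big((-\infty,0)\times(0,\infty)\big).$$
A point $a=(a_v^0,a_v^1)_{v\in V}$ of $\Omega$ offers a negative and a positive value for each variable. For $S\subseteq V$ and $e\in\{0,1\}^S$, write $a^e=(a_v^{e_v})_{v\in S}$.

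Let $\mu$ be a law for $\Lambda=(\tau,A)$ on $T\times\Omega$. Given $\Lambda$, draw $\varepsilon$ from $R$ if $\tau=*$, and otherwise put $\varepsilon=\tau$. Let $Q^\mu$ be the law of $X=A^\varepsilon$. The signs of $X_S$ reveal $\varepsilon_S$. With $w_e(t)=\Pr(\varepsilon_S=e\mid\tau=t)$, we have
$$Q^\mu_S(\cdot)=\sum_{e\in\{0,1\}^S}\mathbb E_\mu\big[w_e(\tau)\,\mathbf 1\{A^e\in\cdot\}\big].\tag{1}$$
The terms of (1) live on different orthants. The map $\mu\mapsto Q^\mu$ is affine and weakly continuous.

I first represent $P$ in this way, with positive mass on $*$. Let $p$ be its density function, and choose $\delta>0$ so that $E=\{p\ge\delta\}$ has positive measure. After a translation, assume that the origin is a Lebesgue density point of $E$. For small $r$, if $a$ is uniform on $\Omega\cap(-r,r)^{2n}$, each of the $2^n$ points $a^e$ with $e\in\{0,1\}^V$ misses $E$ with probability below $2^{-n}$. So the set $F$ of those $a$ for which all these points lie in $E$ has positive measure.

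If $\tau=*$ and $A$ is uniform on $F$, then $X$ has a bounded density $p_*$ that vanishes off $E$. Fix $\alpha\in(0,1)$ with $\alpha p_*\le p$. With probability $\alpha$, generate $\Lambda$ as just described. Otherwise, draw a point from $(p-\alpha p_*)/(1-\alpha)$, let $\tau$ record its signs, let $A^\tau$ be that point, and draw the remaining coordinates of $A$ independently from fixed densities on their half-lines. The resulting $\mu$ has $Q^\mu=P$.

Consequently, the convex set
$$\mathcal A=\{\mu: A\text{ has a density},\ \mu(\tau=*)=\alpha,\ Q^\mu\text{ matches }P\}$$
is nonempty. Let $\mathcal K$ be its weak closure among probability laws on the Polish space $T\times\Omega$. Then $\mathcal K$ is convex and completely metrizable, so Baire's theorem applies. Every $\mu\in\mathcal K$ gives $*$ mass $\alpha$, and $Q^\mu$ matches $P$.

*Step 2: Encoding within $\mathcal A$.* Fix $\mu\in\mathcal A$, an opaque set $S$, and $e\in\{0,1\}^S$. Put $c=\mathbb E_\mu w_e(\tau)\in(0,1]$ and $\nu=w_e\mu/c$. Let $\sigma$ be any finite-valued variable jointly distributed with $\Lambda\sim\nu$. Apply Lemma 1 with label $(\tau,\sigma)$ and vector $A$, hiding the label in the coordinates $A^e$. Let $\nu'$ be the law of $(\tau,A')$. By (a), $A'\in\Omega$ almost surely. Now undo the weighting: let $\mu'=c\nu'/w_e$ where $w_e>0$, and $\mu'=\mu$ where $w_e=0$.

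I claim that $\mu'\in\mathcal A$. By (b), the joint law of $\tau$ and any set of coordinates omitting a coordinate of $A^e$ is unchanged. Consider formula (1) for a study $U$. A term involves all the coordinates of $A^e$ only if $U\supseteq S$. By opacity, $U=S$, and the term is the one indexed by $e$. That term is unchanged by (c). This proves the claim.

*Step 3: For a residual set of $\mu\in\mathcal K$, every opaque set determines $\Lambda$.* Fix $S$ and $e$ as above, and a continuous $f:T\times\Omega\to[0,1]$. Define
$$d(\mu)=\inf_g\mathbb E_\mu\big[w_e(\tau)\,|f(\Lambda)-g(A^e)|\big],$$
where $g:\mathbb R^S\to[0,1]$ ranges over continuous functions. By $L^1$ approximation, allowing Borel functions gives the same infimum. Since $d$ is an infimum of continuous functions of $\mu$, the set $\{d<\eta\}$ is open for each $\eta>0$.

It is also dense. Given $\mu\in\mathcal A$, perform Step 2 with $\sigma$ a rounding of $f(\Lambda)$ to within $\eta/3$, and with error probability below $\eta/3$. Let $h\to0$. By (a) and bounded convergence, $\mu'\to\mu$ and $\mathbb E|f(\tau,A')-f(\tau,A)|\to0$. Using the guess for $\sigma$ as $g$ gives $d(\mu')\le2\eta/3+o(1)$.

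Hence $d=0$ on a residual set. There, on the event $\varepsilon_S=e$, the variable $f(\Lambda)$ is an $L^1$ limit of functions of $X_S$, and so is almost surely such a function. Intersect these residual sets over all opaque $S$, all $e$, and finitely many $f$ that together embed $T\times\Omega$ in a cube. Since $X_S$ reveals $\varepsilon_S$, we obtain
$$\Lambda\text{ is almost surely a Borel function of }X_S\text{, for every opaque }S.\tag{2}$$

*Step 4: For a residual set of $\mu\in\mathcal K$, $Q^\mu$ violates every invisible statement $x\perp y\mid Z$ for which $Z+x$ and $Z+y$ are measured.* Put $W=Z\cup\{x,y\}$. Exactly one law $\rho$ on $\mathbb R^W$ satisfies the statement and has marginals $P_{Z+x}$ and $P_{Z+y}$. The set $\{\mu\in\mathcal K:Q^\mu_W=\rho\}$ is closed. If some member of $\mathcal K$ lies outside it, then mixing with that member shows that it has empty interior. So it suffices to find two members of $\mathcal K$ with different values of $Q^\mu_W$.

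Perform Step 2 with $S=W$, any $e$, an independent fair coin $\sigma$, and error probability below $1/2$. Before undoing the weighting, condition on $\sigma=0$ or on $\sigma=1$. This yields two laws. Both belong to $\mathcal A$, by (b), the independence of the coin, and the fact that no study contains $W$. Since the coin can be guessed from the encoded coordinates with error below $1/2$, the terms indexed by $e$ in (1) differ for the two laws. So their $W$-marginals differ.

*Step 5: Verification.* Choose $\mu$ in both residual sets, and let $Q=Q^\mu$.

Given $\Lambda$, the vector $X$ is either constant or a coordinatewise relabeling of a draw from $R$. In both cases it is Markov to $H$. Thus each variable is independent of its predecessors given its parents and $\Lambda$. If the parent set is opaque, (2) allows $\Lambda$ to be dropped. This proves assertion 1.

For assertion 2, suppose that $Q$ satisfies an invisible statement $x\perp y\mid Z$.

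If $Z$ is opaque, then by (2) the independence also holds given $(X_Z,\Lambda)$, or equivalently given $(\varepsilon_Z,\Lambda)$. Restrict to the event $\tau=*$, which has probability $\alpha>0$, and take signs. It follows that $R$ satisfies $x\perp y\mid Z$. Since $R$ is faithful, $H$ entails the statement.

Suppose instead that $Z$ is not opaque. By Step 4, one of $Z+x$ and $Z+y$ is unmeasured, say $Z+x$. By (2), $\Lambda$ is independent of $X_y$ given $X_Z$. I claim that there is $u\notin Z$ such that $Z+u$ is measured and $\Lambda$ is independent of $X_u$ given $X_Z$.

If $Z+y$ is measured, take $u=y$. Otherwise $X_{Z+y}$ also determines $\Lambda$. Then $\Lambda$ is independent of itself given $X_Z$, and so is a function of $X_Z$. Any $u\notin Z$ with $Z+u$ measured will then do, and one exists because $Z$ is not opaque.

Since $Q_{Z+u}=P_{Z+u}$ has a density, the conditional law of $X_u$ given $X_Z$ has no atoms. By the claim, the same holds given $(X_Z,\Lambda)$. But given $\Lambda$, the variable $X_u$ takes at most two values. This contradiction completes the proof. □

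**Proof of Theorem 2:** Matching distributions satisfy the same visible statements, so both conditions are necessary.

Conversely, suppose $P$ satisfies the visible statements entailed by $H$. Apply Lemma 2 with an order witnessing that $H$ is veiled. Under $Q$, each variable $v$ is independent of its predecessors given its parents. In case (i), this is assertion 1. In case (ii), it is trivial. In case (iii), list the non-parent predecessors as $u_1,\dots,u_r$. The statements
$$v\perp u_j\mid \mathrm{pa}(v)\cup\{u_1,\dots,u_{j-1}\}$$
are visible and entailed, so they hold in $Q$. By contraction, they give the required independence. Hence $Q$ is Markov to $H$.

If $P$ satisfies no other visible statement, assertion 2 shows that $Q$ is also faithful. □

**Proof of Theorem 3:** To see that (a) implies (b), suppose $H$ entails $x\perp y\mid Z$ and $Z$ is not opaque. Choose $u\notin Z$ with $Z+u$ measured; possibly $u$ is $x$ or $y$. Let $P$ be centered Gaussian with unit variances, correlation $0.9$ between distinct members of $\{x,y,u\}$, and all other correlations zero.

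Suppose $Q$ is Markov to $H$ and matches $P$. Then $Q$ has the second moments of $P$, and $\mathbb E_Q[X_u\mid X_Z]=0$. By conditional independence and the Cauchy–Schwarz inequality,
$$0.9=\mathbb E_Q[X_xX_y]=\mathbb E_Q\Big[\mathbb E_Q[X_x-X_u\mid X_Z]\;\mathbb E_Q[X_y-X_u\mid X_Z]\Big]\le0.2,$$
which is absurd.

Next, (b) implies (c), since a variable's parents d-separate it from any non-parent predecessor. And (c) implies (a) by assertion 1 of Lemma 2.

Finally, (b) implies that $H$ entails no visible statement, and (c) implies that $H$ is veiled. Theorem 2 then identifies the densities that $H$ explains. □

**Proof of Corollary 1:** By Theorem 3, all band theories and complete graphs are empirically equivalent. Take one band theory in the order $1,\dots,n$. For the other, list the residue classes $1,\dots,k+1$ modulo $k+1$ in turn, each in increasing order.

Each class has at least $k+2$ members. Two entries at most $k$ places apart in the second list therefore lie in the same class or in consecutive classes. In the first case, they differ by at least $k+1$. In the second, they have the form $r+a(k+1)$ and $r+1+b(k+1)$ with $a-b\ge2$, so they differ by at least $2k+1$. In neither case are they adjacent in the first theory. □

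**Proof of Theorem 4:** Suppose $V\setminus\{x\}$ and $V\setminus\{y\}$ are unmeasured, where $x\ne y$. Then $Z=V\setminus\{x,y\}$ is opaque. Let $G$ be complete, with $x$ and $y$ last, and obtain $H$ by deleting the edge between them. Both theories are veiled. The theory $G$ entails nothing, and $H$ entails only $x\perp y\mid Z$, which is invisible. By Theorem 2, they are empirically equivalent.

Conversely, suppose at most one set $V\setminus\{v\}$ is unmeasured. Since $n\ge4$, every pair is measured. Let $H$ entail a statement $x\perp y\mid Z$ that $G$ does not. At least one of $V\setminus\{x\}$ and $V\setminus\{y\}$ is measured, so we may assume that $Z+y$ is measured.

Let $P$ be a centered nondegenerate Gaussian distribution that is Markov and faithful to $G$. Then $G$ explains $P$. Write $\mathbb E_P[X_y\mid X_Z]=\beta\cdot X_Z$. If $Q$ matches $P$, it has this same regression and the same second moments. If $Q$ is also Markov to $H$, then
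$$0=\mathbb E_Q[X_x(X_y-\beta\cdot X_Z)]=\mathbb E_P[X_x(X_y-\beta\cdot X_Z)].$$
Since $P$ is Gaussian, it satisfies $x\perp y\mid Z$, contrary to faithfulness. So $H$ does not even fit $P$. □

**Proof of Theorem 5:** Let $C$ consist of the first $m$ variables, and $B$ of the first $2m$. Consider two events.

- For all distinct $a,b\in C$ and all $w\notin B$, some member of $B\setminus C$ is a child of both $a$ and $b$ and a parent of $w$.
- Every variable outside $C$ has at least $k$ parents in $C$.

The first fails with probability at most $n^3(7/8)^m\le n^{-2}$. By Hoeffding's inequality and $k\le m/4$, the second fails with probability at most $ne^{-m/8}\le n^{-4}$. Assume both hold.

Let $H$ agree with $G$ on $B$, and list the remaining variables in the prescribed order. Give the first of them, $w_0$, all of $B$ as parents. Give each later one the preceding $k$ variables as parents. Then $H$ has at most $\binom{2m+1}{2}+kn$ edges.

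Enlarge the design to $\mathcal U'=\mathcal U_k\cup\{B\}$. The theory $H$ is veiled for $\mathcal U'$: members of $B$ meet (iii), $w_0$ meets (ii), and every later parent set has size $k$ and is not contained in $B$.

I claim that $G$ and $H$ entail the same $\mathcal U'$-visible statements. They agree on statements within $B$, which is ancestral in both. Any other visible statement $x\perp y\mid Z$ has $|Z|\le k-2$ and mentions a variable outside $B$. Neither theory entails such a statement:

- In the relevant moral graph for $G$, the set $C$ is a clique, by the first event. By the second, each of $x$ and $y$ belongs to $C\setminus Z$ or has a parent there.
- In the relevant moral graph for $H$, the set $B+w_0$ is a clique. Every later variable has a parent outside $Z$. Following such parents backward leads from each of $x$ and $y$ to the clique, avoiding $Z$.

By Theorem 2, $H$ explains every density Markov and faithful to $G$ under $\mathcal U'$, and hence under $\mathcal U_k$. □

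**Proof of Theorem 6:** Number the variables in an order witnessing that $H$ is veiled. Those meeting (iii) form an initial segment $B=\{1,\dots,b\}$, possibly empty. Write each joint density as a product of conditional densities $K_i$. Sequential coupling gives
$$\mathrm{TV}\Big(\prod_iK_i,\prod_iK_i'\Big)\le\sum_i\mathbb E\,\mathrm{TV}(K_i,K_i'),\tag{3}$$
with expectations taken under $\prod_iK_i$.

Let $r_l(t)$ record the dyadic interval of length $2^{-l}$ containing $t$ when $t\in[-l,l)$, and a single extra symbol otherwise. To *round* $K_i$ is to replace it by its conditional average given the $r_l$-values of its conditioning variables. By martingale convergence and (3), rounding changes the joint law arbitrarily little when $l$ is large.

I prove the following by downward induction on $j=n,\dots,b$: there are densities, arbitrarily close to $P$ on every study, in which $K_i$ depends only on the parents of $i$ for all $i>j$. For $j=n$, take $P$.

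Suppose the claim holds for some $j>b$. If variable $j$ meets (ii), it holds for $j-1$ as well. Otherwise $S=\mathrm{pa}(j)$ is opaque. Round $K_j,\dots,K_n$. They now depend on $X_1,\dots,X_{j-1}$ only through the finite label $L=(r_l(X_i))_{i<j}$. Apply Lemma 1 to these $j-1$ variables, hiding $L$ in $S$, with a dyadic mesh $h\le2^{-l}$. By (a), $L$ is still their vector of $r_l$-values. Generate the later variables with the same conditional densities as before.

By (b), the law of $X_{V\setminus\{s\}}$ is unchanged for every $s\in S$. By (c), so is the law of $X_S$. Hence no study's marginal changes. Now replace $L$ in $K_j$ by its guess $g(X_S)$. By (d) and (3), the change is arbitrarily small. This completes the induction.

Next, replace the marginal on $B$ by $P_B$, retaining the later conditional densities. The change is small because $B$ is measured. Since $H$ fits $P$, the law $P_B$ is Markov to the restriction of $H$ to $B$. So every $K_i$ may now be taken to depend only on the parents of $i$.

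Round once more. Each $K_i$ becomes a finite sum of cell indicators multiplied by univariate densities. Replace the indicators by a smooth partition of unity that agrees with them outside a small neighborhood of the cell boundaries. Replace the univariate densities by smooth positive ones close in $L^1$. By (3), the change is again arbitrarily small.

It remains to secure faithfulness, which I do by interpolating conditional densities, as in Boeken, Forré, and Mooij (2024). Let $K_i^*$ be the conditional densities of a nondegenerate Gaussian distribution that is Markov and faithful to $H$. For $t\in[0,1]$, put
$$q^t=\prod_i\big((1-t)K_i+tK_i^*\big).$$
Each $q^t$ is smooth, positive, and Markov to $H$. It satisfies $x\perp y\mid Z$ exactly when
$$q^t_{Z\cup\{x,y\}}\,q^t_Z-q^t_{Z+x}\,q^t_{Z+y}=0\quad\text{almost everywhere}.$$
At almost every point, the left side is a polynomial in $t$ of degree at most $2n$. A statement that holds for more than $2n$ values of $t$ therefore holds at $t=1$, and so is entailed by $H$. Thus $q^t$ is faithful for all but finitely many $t$. By (3), it lies within $nt$ of $q^0$, so a suitable small $t$ completes the proof. □

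**Remark.** Exact matching cannot always be achieved with a density. Suppose $\{x,y\}$ is measured and $H$ entails $x\perp y\mid Z$. Choose a density $P$ under which $X_x-X_y$ is concentrated on a closed nowhere dense set of positive measure. If $Q$ has a density and is Markov to $H$, then the conditional density of $X_x-X_y$ given $X_Z$ is a convolution of two densities. Truncating the two factors bounds it below by a nonzero, nonnegative continuous function, so it is positive on an interval. Hence $Q$ does not match $P$.
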